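# A Short Regret Analysis for Unsupervised Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic or screening system runs a cascade of costly tests and must learn where to stop, often without ever seeing the true label. Verma, Hanawal, Szepesvári and Saligrama proposed the algorithm USS-UCB for this unsupervised sensor selection (USS) problem, and their main theorem bounds its regret under weak dominance. We give a short analysis in which one second-moment inequality produces all of their constants. We also show that the theorem is false as printed, because it does not pay for rounds in which no sensor passes the selection test. We prove the printed bound for all other rounds and supply the missing term. A simpler selection rule then attains every horizon-dependent term of the printed bound.

## 1 Introduction

Accurate tests tend to be expensive, so hospitals and security checkpoints arrange their tests in a cascade and stop when the next one is not worth its price. If the true state is never revealed, error rates cannot be measured, and the learner sees only how often two tests disagree. Hanawal et al. [1] formalized this as the USS problem. They introduced two conditions, strong dominance (SD) and weak dominance (WD), under which disagreements determine the best test.

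Verma et al. [2] designed USS-UCB for the WD case. Their main result [2, Theorem 2] is an explicit problem dependent regret bound, recalled as $B_T$ in (2) below. Its proof splits a series of tail probabilities, compares one part with an integral, and evaluates the integral through three lemmas on the error function. A second integral comparison treats the sensors that precede the optimal one.

That proof also assumes that a selected sub-optimal sensor has won its comparison with the optimal one. This can fail when no sensor passes the test and the algorithm selects the last sensor by default. The printed statement itself fails for this reason, so we prove a corrected statement with the same hypotheses and constants. The results are as follows.

- We replace the four analytic lemmas of [2] and the second integral comparison by one inequality (Lemma 1). It needs no splitting point and no integral comparison, and it covers both sides of the optimal sensor.
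- We prove the printed bound for all non-default rounds and bound the cost of the default rounds (Theorem 1). A noiseless example shows that an extra term is necessary (Proposition 2).
- We show that deleting half of the selection test restores the printed bound, up to a term that does not depend on the horizon.
- We examine the uniform rates $\tilde O(T^{1/2})$ and $\tilde O(T^{2/3})$ stated in [2, Theorem 3]. Each is attainable, but USS-UCB attains neither and no single algorithm attains both (Theorem 2).

The whole proof of Theorem 1 is in Section 3.2. Its only outside ingredient is Hoeffding's inequality.

### 1.1 Related Work

The model comes from [1]. The algorithm, the preference relation and the margins $\xi_j$ come from [2]. Verma et al. [3, 4] later used a one-sided test that selects the first sensor preferred to all later ones. The Thompson sampling analysis in [3] assumes that preferences are transitive, and the contextual bound in [4] is scaled by the largest gap. Our rule keeps the opposite half of the test and needs no transitivity. It is close in spirit to the elimination algorithm of Zhao and Chen [5], which plays the most informative surviving arm in a model with observed rewards.

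Indexing mistakes by the number of samples is standard in the analysis of UCB [6, 7]. The first estimate of Lemma 1 is known up to an additive $1$; see Lattimore and Szepesvári [7, Lemma 8.2] and [2, Lemma 6]. Both proofs split the series and evaluate a shifted Gaussian integral. We instead read the series as the mean of an integer-valued random variable. That series of this kind behave asymptotically like a second moment divided by $\xi^2$ is classical (Heyde [8]).

## 2 USS Problem

There are $K\ge2$ sensors with known cumulative costs $0\le C_1\le\dots\le C_K$. The vectors $(Y_t,Y_t^1,\dots,Y_t^K)\in\{0,1\}^{K+1}$ are i.i.d. over rounds. In round $t$ the learner uses its past observations to select $I_t\in[K]$, and then sees $Y_t^1,\dots,Y_t^{I_t}$. The label $Y_t$ stays hidden.

Write $\gamma_j=\mathbb P\{Y^j\ne Y\}$ and $p_{ij}=\mathbb P\{Y^i\ne Y^j\}$. Let $i^\star$ be the largest minimizer of $C_j+\gamma_j$. The gaps and the regret are
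$$\Delta_j=C_j+\gamma_j-C_{i^\star}-\gamma_{i^\star},\qquad \mathcal R_T=\sum_{t=1}^T\Delta_{I_t}.$$
Our upper bounds do not require the $\gamma_j$ to decrease, so they also cover the unknown ordering of [2, Section 4].

### 2.1 Strong and Weak Dominance

Define the margins
$$\xi_j=\begin{cases}p_{i^\star j}-(C_{i^\star}-C_j),& j<i^\star,\\ (C_j-C_{i^\star})-p_{i^\star j},& j>i^\star.\end{cases}\tag{1}$$

**Definition 1 (Strong Dominance).** An instance belongs to $\Theta_{\rm SD}$ if, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$.

**Definition 2 (Weak Dominance).** An instance belongs to $\Theta_{\rm WD}$ if $\xi_j>0$ for all $j>i^\star$.

Two sensors that agree are both right or both wrong, so $|\gamma_i-\gamma_j|\le p_{ij}$. Hence $0\le\Delta_j\le\xi_j$ for $j<i^\star$. Under SD we have $p_{ij}=\gamma_i-\gamma_j$ for $i<j$. This gives $\xi_j=\Delta_j$ for all $j\neq i^\star$, and so $\Theta_{\rm SD}\subset\Theta_{\rm WD}$.

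## 3 Algorithm Under WD Property

### 3.1 USS-UCB

Fix $\alpha>1/2$ and a positive nondecreasing function $f$ with $C_f:=\sum_{t\ge1}f(t)^{-2\alpha}<\infty$. Put $L_t=\alpha\log f(t)$. We take $f(2)\ge1$, which is needed for the algorithm to be defined.

Round 1 selects sensor $K$. For $t\ge2$ and $i<j$, let $n_j(t)\ge1$ be the number of earlier rounds that selected a sensor with index at least $j$. Let $\hat p_{ij}(t)$ be the fraction of those rounds in which sensors $i$ and $j$ disagreed.

**Definition 3 (Preference).** For $i<j$, write $j\succ_t i$ if
$$C_j-C_i\le\hat p_{ij}(t)+\sqrt{L_t/n_j(t)},$$
and write $i\succ_t j$ otherwise.

Consider the sets
$$\hat{\mathcal B}_t=\{j: j\succ_t i\text{ for all }i\ne j\},\qquad \hat{\mathcal B}^l_t=\{j: j\succ_t i\text{ for all }i<j\}.$$
The first has at most one element, and the second always contains sensor 1. In this notation, the algorithm of [2] and our variant act as follows in rounds $t\ge2$.

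> **USS-UCB.** Select the element of $\hat{\mathcal B}_t$. If there is none, select $K$. In that case $t$ is called a *default round*.
>
> **One-sided USS-UCB.** Select $\max\hat{\mathcal B}^l_t$.

A sensor in $\hat{\mathcal B}_t$ lies in $\hat{\mathcal B}^l_t$ and keeps every later sensor out of it. The two rules therefore differ only when $\hat{\mathcal B}_t$ is empty.

### 3.2 Regret Analysis

Fix $T\ge2$ and put $G_T=L_T+\sqrt{\pi L_T/2}+1/2$. Theorem 2 of [2] asserts that the expected regret of USS-UCB under WD is at most
$$B_T:=\sum_{j<i^\star}\frac{\Delta_jC_f}{2\xi_j^2}+\sum_{j>i^\star}\Delta_j\Big(1+\frac{G_T}{\xi_j^2}\Big).\tag{2}$$
A sensor $j<i^\star$ that ties with $i^\star$ may have $\xi_j=0$. We read $0/0$ as $0$, and $x/0$ as $\infty$ for $x>0$. We write $x_+=\max\{x,0\}$.

**Lemma 1.** *Suppose that $\mathbb P\{Z_s\ge x\}\le e^{-2x^2}$ for all $s\ge1$ and $x\ge0$. Then, for $\xi>0$ and $L\ge0$,*
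$$\sum_{s\ge1}\mathbb P\{Z_s+\sqrt L\ge\xi\sqrt s\}\le\frac{L+\sqrt{\pi L/2}+1/2}{\xi^2},\qquad \sum_{s\ge1}\mathbb P\{Z_s-\sqrt L\ge\xi\sqrt s\}\le\frac{e^{-2L}}{2\xi^2}.$$

*Proof.* Let $W\ge0$ satisfy $\mathbb P\{W\ge x\}=e^{-2x^2}$ for $x\ge0$. Then $\mathbb E[W]=\sqrt{\pi/8}$, and $W^2$ is exponential with mean $1/2$. For any real $a$, at most $(W+a)_+^2/\xi^2$ positive integers $s$ satisfy $W+a\ge\xi\sqrt s$. Since $W$ stochastically dominates each $Z_s$,
$$\sum_{s\ge1}\mathbb P\{Z_s+a\ge\xi\sqrt s\}\le\sum_{s\ge1}\mathbb P\{W+a\ge\xi\sqrt s\}\le\frac{\mathbb E[(W+a)_+^2]}{\xi^2}.$$
For $a=\sqrt L$, expand the square. For $a=-\sqrt L$, use $(W-\sqrt L)_+^2\le(W^2-L)_+$, whose mean is $e^{-2L}/2$. ∎

The next result counts the comparisons that the optimal sensor loses. The symbol $\#$ counts rounds $2\le t\le T$.

**Proposition 1.** *Under WD, both algorithms satisfy the following.*

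- *(i) For $j>i^\star$: $\ \mathbb E\,\#\{t: j\succ_t i^\star,\ I_t\ge j\}\le G_T/\xi_j^2$.*
- *(ii) For $j<i^\star$: $\ \mathbb E\,\#\{t: j\succ_t i^\star\}\le C_f/(2\xi_j^2)$.*
- *(iii) For $j<i^\star$: $\ \mathbb E\,\#\{t: j\succ_t i^\star,\ I_t\ge i^\star\}\le C_f$.*

*Proof.* Fix $j$. Let the learner select $K$ in every round after $T$, so that the pair $\{i^\star,j\}$ is observed infinitely often. Whether a round observes the pair is decided by the past, and that round's outputs are independent of the past. The successive observed disagreement indicators are therefore i.i.d. with mean $p_{i^\star j}$.

Let $\bar p_s$ be the average of the first $s$ of them, and put $Z_s=\pm\sqrt s\,(\bar p_s-p_{i^\star j})$. Here and in (3), the sign is $+$ if $j>i^\star$ and $-$ if $j<i^\star$. Hoeffding's inequality [9] states that $\mathbb P\{Z_s\ge x\}\le e^{-2x^2}$ for $x\ge0$. If the pair has been observed $s$ times before round $t$, then (1) and Definition 3 give
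$$j\succ_t i^\star\quad\Longrightarrow\quad Z_s\pm\sqrt{L_t}\ge\xi_j\sqrt s.\tag{3}$$

(i) Each counted round observes the pair, so these rounds have distinct values of $s$. Use $L_t\le L_T$ in (3) and apply the first estimate of Lemma 1.

(ii) A union bound over $s$ and the second estimate give $\mathbb P\{j\succ_t i^\star\}\le f(t)^{-2\alpha}/(2\xi_j^2)$. Sum over $t$.

(iii) The values of $s$ are again distinct. Since $t\ge s+1$ and $\xi_j\ge0$, each of them satisfies $Z_s\ge\sqrt{L_{s+1}}$. This event has probability at most $f(s+1)^{-2\alpha}$. Sum over $s$. ∎

**Theorem 1.** *For every instance in $\Theta_{\rm WD}$, the following hold.*

*(a) The expected regret of USS-UCB over its non-default rounds is at most $B_T$.*

*(b) The total regret of USS-UCB satisfies*
$$\mathbb E[\mathcal R_T]\le B_T+(i^\star-1)\Delta_KC_f+\sum_{j>i^\star}(\Delta_K-\Delta_j)_+\frac{G_T}{\xi_j^2}.$$

*(c) With $\Delta^-=\max_{j\le i^\star}\Delta_j$, the total regret of one-sided USS-UCB satisfies*
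$$\mathbb E[\mathcal R_T]\le B_T+\sum_{j<i^\star}\frac{(\Delta^--\Delta_j)C_f}{2\xi_j^2}.$$

*Proof.* Round 1 costs $\Delta_K$, which is either zero or covered by the "$1$" in (2). We charge each later round with $I_t\ne i^\star$ to a sensor $j$ with $j\succ_t i^\star$.

(a) In a non-default round we have $I_t\succ_t i^\star$. Charge $j=I_t$ and apply (i) and (ii).

(b) In a default round $i^\star\notin\hat{\mathcal B}_t$, so some $j\succ_t i^\star$, and $I_t=K$. If $j<i^\star$, the round costs $\Delta_K$ and is counted in (iii). If $j>i^\star$, it is counted in (i) together with the non-default rounds charged to $j$, and each of these rounds costs at most $\max\{\Delta_j,\Delta_K\}$.

(c) If $I_t>i^\star$, then $I_t\succ_t i^\star$ because $I_t\in\hat{\mathcal B}_t^l$. Charge $j=I_t$ and apply (i). If $I_t<i^\star$, then $i^\star\notin\hat{\mathcal B}^l_t$, so some $j<i^\star$ has $j\succ_t i^\star$. Such a round costs at most $\Delta^-$ and is counted in (ii). ∎

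**Remark 1.** Default rounds never occur if $K=2$, and they cost nothing if $i^\star=K$. In these cases (a) is exactly [2, Theorem 2]. Since default rounds select only $K$, the proof also gives the bounds on the number of selections in [2, Proposition 3] for every sub-optimal sensor $j<K$. The bound in (b) is finite even when some $\xi_j$ vanishes.

The order of growth stated in [2, Corollary 1] also remains valid for USS-UCB. The short proof is in Appendix A.

**Corollary 1.** *Assume WD and $i^\star<K$. Let $\xi=\min_{j>i^\star}\xi_j$, $\alpha=1$ and $f(t)=t$. Up to an additive term independent of $T$, the expected regret of USS-UCB is $O\big(\sum_{j>i^\star}\Delta_j\log T/\xi^2\big)$, with an absolute implied constant.*

**Discussion on the default rounds.** The last sum in Theorem 1(b) cannot be dropped.

**Proposition 2.** *Let $\alpha=1$, $f(t)=t$ and $T\ge9$. There is an instance in $\Theta_{\rm SD}$, with $K=4$ and costs in $[0,1]$, on which USS-UCB has $\mathcal R_T\ge3T/4$ while $B_T=O(\sqrt{T\log T})$.*

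*Proof.* Let $\varepsilon=\sqrt{(\log T)/T}\le1/2$ and $(C_1,\dots,C_4)=(0,\varepsilon,2\varepsilon,1)$. Let every sensor always be correct. Then $i^\star=1$ and $\Delta_j=\xi_j=C_j$ for $j>1$, which gives the estimate of $B_T$.

All empirical disagreements are zero. For $2\le t\le T$, the widths $w_j=\sqrt{(\log t)/n_j(t)}$ satisfy
$$w_3\ge w_2\ge\sqrt{\frac{\log t}{t-1}}\ge\sqrt{\frac{\log T}{T-1}}>\varepsilon .$$
Hence $2\succ_t1$ and $3\succ_t2$, so sensors 1 and 2 are never selected. Selecting sensor 3 requires $3\succ_t1$, that is, $2\varepsilon\le w_3$. This forces $n_3(t)\le T/4$. Each such selection increases $n_3$, so there are at most $T/4$ of them. Every other round selects sensor 4 and costs $1$. ∎

On this instance Theorem 1(b) gives $(5/4+o(1))T$, which is tight up to a constant factor.

The example can also be given strictly decreasing error rates. In each round, with probability $T^{-2}$, let sensors $1,\dots,k$ err, where $k$ is uniform on $\{1,2,3\}$. SD still holds, the gaps move by at most $T^{-2}$, and the run is unchanged with probability at least $1-1/T$.

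## 4 Problem Independent Bounds

Theorem 3 of [2] states uniform bounds for USS-UCB over $\Theta_{\rm SD}$ and over $\Theta_{\rm WD}$. Proposition 2 contradicts both. We recover each bound, with its printed constant, using a different algorithm for each.

We cover the parameters $\alpha=1$ and $f(t)=t$, to which the proof in [2] specializes. Some normalization of the gaps is necessary, since the first round alone costs $\Delta_K$.

**Theorem 2.** *Let $T\ge2$, and consider instances with $\max_j\Delta_j\le1$.*

*(a) On $\Theta_{\rm SD}$, one-sided USS-UCB with $f(t)=t$ and $\alpha\ge1$ has $\mathbb E[\mathcal R_T]\le4(\alpha KT\log T)^{1/2}$.*

*(b) On $\Theta_{\rm WD}$, an explore-then-commit rule that knows $T$ has $\mathbb E[\mathcal R_T]\le3(3K\log T)^{1/3}T^{2/3}$.*

*(c) Even for $K=2$ and known $T$, no algorithm has worst-case expected regret both $\tilde O(T^{1/2})$ on $\Theta_{\rm SD}$ and $\tilde O(T^{2/3})$ on $\Theta_{\rm WD}$.*

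Here $\tilde O$ hides powers of $\log T$. The proof is in Appendix B.

## 5 Conclusion

The regret analysis of USS-UCB reduces to two steps. Each mistake after the first round is charged to a comparison that the optimal sensor loses, and lost comparisons are counted by a single second moment. This gives the constants of [2] and exposes the cost of default rounds. The one-sided rule removes that cost from the horizon-dependent part of the bound. We leave open whether some rule also attains the horizon-independent sum in (2) exactly on every WD instance.

---

# Supplementary Material

Nothing below is used in the proof of Theorem 1.

## A Proof of Corollary 1

Before the $r$-th default round, every pair has been observed at least $r$ times. Suppose that $r\ge4L_T/\xi^2$ and that this round is charged to some $j>i^\star$. Then $\sqrt{L_t}\le\xi_j\sqrt s/2$, so (3) gives $Z_s\ge\xi_j\sqrt s/2$.

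Distinct default rounds have distinct values of $s$. By Lemma 1 with $L=0$, the expected number of such rounds is at most $2/\xi_j^2$ for each $j$. The default rounds charged to sensors $j<i^\star$ are counted in Proposition 1(iii). Together with Theorem 1(a), this gives
$$\mathbb E[\mathcal R_T]\le B_T+\Delta_K\Big(\frac{4L_T+2K}{\xi^2}+KC_f\Big).$$
Substitute $L_T=\log T$. ∎

## B Proof of Theorem 2

**(a)** Put $M=\sqrt{KTL_T}$. Round 1 costs at most $1\le M$.

For $j<i^\star$, (3) and a union bound over $s<t$ give $\mathbb P\{j\succ_t i^\star\}\le t^{1-2\alpha}\le1/t$. As in Theorem 1(c), every round with $I_t<i^\star$ has such a sensor $j$. These rounds therefore cost at most $\min\{T,K\log T\}\le M$ in expectation.

For $j>i^\star$, let $m_j$ be the expected number of selections of $j$ in rounds $2,\dots,T$. Since $\xi_j=\Delta_j$, Proposition 1(i) gives $m_j\le G_T/\Delta_j^2$. Also $G_T\le4L_T$, because $L_T\ge\log2$. By Cauchy–Schwarz,
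$$\sum_{j>i^\star}\Delta_jm_j\le\sum_{j>i^\star}\sqrt{G_Tm_j}\le\sqrt{KTG_T}\le2M.$$
The three contributions sum to at most $4M$.

**(b)** Let $w=(K\log T/T)^{1/3}$ and $n=\lceil wT\rceil$. Select $K$ for the first $\min\{n,T\}$ rounds, and let $\hat p_{ij}$ be the resulting estimates. In any remaining rounds, select the smallest $i$ such that
$$C_j-C_i>\hat p_{ij}-w\quad\text{for all }j>i.$$
Sensor $K$ passes this test vacuously.

Suppose $n<T$. By Hoeffding's inequality, $|\hat p_{i^\star j}-p_{i^\star j}|\le w$ for all $j\ne i^\star$, except with probability at most $2Ke^{-2nw^2}\le2KT^{-2K}\le1/T$. When these estimates hold, $i^\star$ passes the test by WD, so $i\le i^\star$. If $i<i^\star$, the test with $j=i^\star$ gives $\Delta_i\le\xi_i<2w$.

Hence, whether or not $n<T$,
$$\mathbb E[\mathcal R_T]\le n+2wT+1\le3wT+2\le3\cdot3^{1/3}wT.$$
The last step uses $wT\ge(8\log2)^{1/3}>1.7$.

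**(c)** We adapt the two-instance argument of [1] and [2, Proposition 1]. Let $T$ be large enough that $\delta=T^{-2/5}\le1/4$. Take $(C_1,C_2)=(0,1/2)$, $Y^1\equiv0$ and $Y^2\sim\text{Bernoulli}(p)$.

- In instance $\theta^+$, let $p=1/2+\delta$ and $Y=Y^2$. Then SD holds, $i^\star=2$ and $\Delta_1=\delta$.
- In instance $\theta^-$, let $p=1/2-\delta$ and $Y=VY^2$, where $V\sim\text{Bernoulli}(3/4)$ is independent of $Y^2$. Then $\gamma_1=3p/4$ and $\gamma_2=p/4$. So $i^\star=1$, $\Delta_2\ge1/4$ and $\xi_2=\delta$, and WD holds.

Let $N$ be the number of selections of sensor 2. The assumed bound on $\Theta_{\rm WD}$ gives $\mathbb E^-[N]=\tilde O(T^{2/3})$. By Markov's inequality, $\mathbb P^-\{N\le T/2\}\to1$.

Only selections of sensor 2 give informative feedback. By the chain rule for relative entropy, the laws of the observed histories satisfy
$$\mathrm{KL}(\mathbb P^-,\mathbb P^+)=\mathbb E^-[N]\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2\,\mathbb E^-[N]\to0.$$
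Pinsker's inequality, $|\mathbb P^-(A)-\mathbb P^+(A)|\le\sqrt{\mathrm{KL}/2}$, now gives $\mathbb P^+\{N\le T/2\}\to1$. The expected regret on $\theta^+$ is therefore at least $(1/2-o(1))T^{3/5}$, which is not $\tilde O(T^{1/2})$. ∎
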